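# Rényi Shock Amplification, Hilbert-Metric Lower Bounds, and Order-Optimal Equilibrium Rules for Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n\times n$ zero-sum games with payoffs in $[-1,1]$, and any rule assigning to each game a pair of mixed strategies with Nash gap at most $\varepsilon$, where $n\ge2$ and $0<\varepsilon\le1/16$. Eriksson's Adversarial Shock-Dampening Law shows that zero-sum coupling does not increase the Fisher–Rao response of the quantal response equilibrium (QRE) to an infinitesimal payoff shock. We determine how far this principle extends. Let $\mathsf C_\alpha$ be the best constant, over all rules, such that every entrywise shock of size $\delta$ moves the strategies by at most $\mathsf C_\alpha\delta^2$ in Rényi divergence of order $\alpha$.

First, for $0<\alpha\le1$ coupling costs only a constant factor: $\mathsf C_\alpha\asymp\alpha\log^2n/\varepsilon^2$, as for uncoupled players.

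Second, order one is the last order with this property. With $k=\log n/\varepsilon^2$, we prove for all $n$ and $\varepsilon$ as above that
$$\mathsf C_\alpha\asymp\frac{k^2}{\alpha-1}\log\Big(1+\frac{n^{1-1/\alpha}-1}{k}\Big)\qquad(\alpha>1),$$
with constants depending only on an upper bound for $\alpha$. For fixed $\alpha>1$ and large $n$, every rule is more sensitive than uncoupled play by a factor of order at least $\log n/\varepsilon^2$.

Third, for $n\ge\varepsilon^{-3}$ the optimal Lipschitz constant in Hilbert's projective metric is of order $(\log n/\varepsilon)^2$, the square of its uncoupled value. Up to logarithmic factors, we also find the optimal infinitesimal sensitivity in each $L^r$ norm with $r\ge2$.

Fourth, the QRE attains the first bound and the Hilbert bound. With uniform priors and game-independent temperatures, it is not order-optimal for any fixed $\alpha\in(1,\infty)$. There the optimum is attained by adding a logarithmic barrier or, in high dimension, by sampled logit play.

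**Keywords:** zero-sum matrix games, quantal response equilibrium, payoff shocks, Rényi divergence, Hilbert projective metric, lower bounds.

## 1 Introduction

Fix $n\ge2$ and $0<\varepsilon\le1/16$. Let $\mathcal G=[-1,1]^{n\times n}$ carry the norm $\|A\|=\max_{i,j}|A_{ij}|$, and let the row player minimize. An *$\varepsilon$-rule* is any map $A\mapsto(x(A),y(A))\in\Delta_n\times\Delta_n$ on $\mathcal G$ whose values satisfy
$$\mathrm{NashGap}(x,y):=\max_j(A^\top x)_j-\min_i(Ay)_i\le\varepsilon .$$
Write $P_A=x(A)\otimes y(A)$ for the law of one play. The standard example is the QRE [11] with uniform priors and small temperatures $\tau_1,\tau_2$. It is the unique solution of $x_i\propto e^{-(Ay)_i/\tau_1}$ and $y_j\propto e^{(A^\top x)_j/\tau_2}$.

We measure the response to a shock by the Rényi divergences and by Hilbert's metric,
$$D_\alpha(u\|v)=\frac1{\alpha-1}\log\sum_iu_i^\alpha v_i^{1-\alpha},\qquad d_H(u,v)=\operatorname{osc}\Big(\log\frac uv\Big).$$
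Here $D_1$ is the Kullback–Leibler divergence and $\operatorname{osc}=\max-\min$. We compute $d_H$ on the common support, and set it to $\infty$ if the supports differ. The optimal sensitivities are
$$\mathsf C_\alpha=\inf_{\varepsilon\text{-rules}}\ \sup_{A\ne A'}\frac{D_\alpha(P_A\|P_{A'})}{\|A-A'\|^2},\qquad \mathsf L_\infty=\inf_{\varepsilon\text{-rules}}\ \sup_{A\ne A'}\frac{d_H(P_A,P_{A'})}{\|A-A'\|}.$$
For $2\le r<\infty$, let $\mathsf L_r$ be the infimum, over $C^1$ $\varepsilon$-rules with positive entries, of
$$\sup_{A,\ \|E\|\le1}\|\partial_E\log P_A\|_{L^r(P_A)}.$$
The case $r=2$ is the Fisher–Rao norm.

A superscript "sep" restricts these definitions to separable games $A=f\mathbf 1^\top+\mathbf 1c^\top$. These are the games whose cross-ratio diameter $\Delta_{\rm cr}(A)=\max|A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}|$ vanishes, so the players do not interact. The ratio $\mathsf C_\alpha/\mathsf C_\alpha^{\rm sep}$ is thus the worst-case amplification that coupling forces on every rule.

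Eriksson [6, Theorem 3.1(b)] proved that the temperature-weighted Fisher–Rao response of the QRE is at most the response of two uncoupled players. The same paper uses Hilbert's metric to study contraction and Rényi divergences to study the Nash gap, but states shock dampening only in the Fisher–Rao norm.

For a single agent, the optimal Lipschitz constant is of order $\log n/\varepsilon$ both in $\ell_1$ and in $D_\infty$, by McSherry and Talwar [12] and Epasto et al. [5]. For games, the closest results come from differential privacy, since bounds on $d_H$ and $D_\alpha$ express pure and Rényi privacy [13] of one play. Hsu, Roth and Ullman [10] and González, Guzmán and Paquette [8] compute equilibria privately. The rate in [8] corresponds to sensitivity $\log^{3/2}n/\varepsilon^2$ and is optimal under approximate privacy when an entire strategy is published. That lower bound does not apply to one draw from the strategy. Raskhodnikova et al. [14] prove lower bounds for one draw, under the different requirement of closeness to a target law in total variation.

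These results leave four questions:

1. **Finite shocks.** For which Rényi orders does coupling cost only a constant factor?
2. **Size of the amplification.** At the other orders, how does the cost depend on $n$, $\varepsilon$ and $\alpha$?
3. **Stronger metrics.** Can some rule dampen shocks in Hilbert's metric, or in an $L^r$ norm with $r>2$?
4. **Optimality of the QRE.** Is entropic regularization the most stable way to reach a given Nash gap?

Throughout, we put
$$\ell=\log n,\qquad k=\frac{\ell}{\varepsilon^2},\qquad \Psi_\alpha=\frac{k^2}{\alpha-1}\log\Big(1+\frac{n^{1-1/\alpha}-1}{k}\Big)\quad(\alpha>1).$$
We fix an arbitrary $\bar\alpha\ge2$ and consider orders $\alpha\le\bar\alpha$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\bar\alpha$, and are absolute in statements without $\alpha$. A subscript $\alpha$ allows further dependence on $\alpha$.

### Summary of Main Results

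- **Theorem 2.2 (Uncoupled Benchmark and a $2\times2$ Example):** Separable games have $\mathsf C_\alpha^{\rm sep}\asymp\alpha\ell^2/\varepsilon^2$ and $\mathsf L_r^{\rm sep}\asymp\ell/\varepsilon$. At a common low temperature, the QRE amplifies shocks in $d_H$ and in $D_\alpha$, $\alpha>1$, already with two actions.
- **Theorem 3.2 (Universal Amplification):** We prove lower bounds for all rules, using only shocks that leave $\Delta_{\rm cr}$ unchanged.
- **Theorem 4.2 (Stability of Three Rules):** We prove finite-shock upper bounds for the QRE, a barrier equilibrium, and sampled logit play.
- **Theorem 5.1 (Sharp Shock-Amplification Law):** We have $\mathsf C_\alpha\asymp\mathsf C_\alpha^{\rm sep}$ for $\alpha\le1$ and $\mathsf C_\alpha\asymp\Psi_\alpha$ for $1<\alpha\le\bar\alpha$. Moreover $\mathsf L_\infty\asymp(\mathsf L_\infty^{\rm sep})^2$ when $n\ge\varepsilon^{-3}$.

## 2 Divergence Inequalities and the Uncoupled Benchmark

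We use the following standard facts [7]. The divergence $D_\alpha$ is additive over products, is nondecreasing in $\alpha$, and satisfies data processing. For $0<\alpha<1$,
$$D_\alpha(u\|v)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(v\|u),\qquad D_\alpha(u\|v)\ge\frac\alpha2\|u-v\|_1^2,\tag{1}$$
and the inequality also holds at $\alpha=1$. The metric $d_H$ is additive over products and dominates $\max_i|\log(u_i/v_i)|$, hence every $D_\alpha$.

Write $J(u,v)=D_1(u\|v)+D_1(v\|u)$. For $\beta>0$, define
$$g_\beta(h)=\frac{e^{\beta h}-1}{h}=\beta\int_0^1e^{\beta ht}\,dt.$$
The integral shows that
$$g_\beta(h)\le g_\beta(h+h')\le e^{\beta h'}g_\beta(h)\qquad(h,h'\ge0).\tag{2}$$

For $\alpha>1$, we abbreviate
$$\beta=\alpha-1,\qquad\theta=\beta/\alpha,\qquad\nu=n^\theta,\qquad F(t)=t\log\Big(1+\frac{\nu-1}t\Big),$$
so that $\Psi_\alpha=kF(k)/\beta$. The function $F(t)$ increases, $F(t)/t$ decreases, and
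$$F(t)\le\nu-1\quad(t>0),\qquad F(t)\ge(\nu-1)\log2\quad(t\ge\nu-1).\tag{3}$$
Since $\theta\ell\le\nu-1\le n\theta\ell$ and $F(k)\le k\log\nu$, we also have
$$\Psi_\alpha\le k\ell\min\{n,k\}.\tag{4}$$

**Lemma 2.1 (Rényi Divergence from Likelihood Ratios).** *Let $u,v$ be positive probability vectors.*

*(a) For every $\alpha>0$, $D_\alpha(u\|v)\le\alpha\,d_H(u,v)^2/8$.*

*(b) If $\alpha>1$ and $|\log(u_i/v_i)|\le h$ for all $i$, then $e^{\beta D_\alpha(u\|v)}\le1+\alpha J(u,v)g_\beta(h)$.*

*Proof.* **(a)** This is the bounded-range inequality of Cesar and Rogers [4]. The function $\phi(a)=\log\sum_iu_i^av_i^{1-a}$ vanishes at $0$ and $1$. Hence $\phi(\alpha)=\frac12\alpha(\alpha-1)\phi''(a)$ for some $a$. The number $\phi''(a)$ is a variance of $\log(u/v)$, so it is at most $d_H^2/4$. The case $\alpha=1$ follows by continuity.

**(b)** Put $\rho_i=u_i/v_i$. Adding the nonnegative number $e^{\beta D_\alpha(v\|u)}-1$ gives
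$$e^{\beta D_\alpha(u\|v)}-1\le\sum_i\big[u_i(\rho_i^\beta-1)+v_i(\rho_i^{-\beta}-1)\big].$$
Each summand is symmetric in $u_i,v_i$, so assume $\rho_i\ge1$. It then equals $v_i(\rho_i-\rho_i^{-\beta})(\rho_i^\beta-1)$. We have $\rho_i-\rho_i^{-\beta}\le\alpha(\rho_i-1)$ and $\rho_i^\beta-1\le g_\beta(h)\log\rho_i$. Summing, and using $J=\sum_i(u_i-v_i)\log\rho_i$, proves the claim. □

Part (a) of the next theorem is essentially known [5, 12]. We include a proof for our normalization.

**Theorem 2.2 (Uncoupled Benchmark and a $2\times2$ Example).**

(a) ***Separable Games.*** *For $0<\alpha\le\bar\alpha$ and $2\le r\le\infty$,*
$$\mathsf C_\alpha^{\rm sep}\asymp\alpha k\ell,\qquad\mathsf L_r^{\rm sep}\asymp\ell/\varepsilon .$$

(b) ***Amplification by the QRE.*** *Fix $\alpha>1$, and let $t=\tau_1\tau_2$ be small enough in terms of $\alpha$. There are distinct $A,A'\in[-1,1]^{2\times2}$ whose uniform-prior QREs satisfy*
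$$\frac{D_\alpha(P_A\|P_{A'})}{\|A-A'\|^2}\gtrsim_\alpha\frac1{t^2\log(1/t)},\qquad\frac{d_H(P_A,P_{A'})}{\|A-A'\|}\gtrsim_\alpha\frac1t .$$
*On separable games with $\tau_1=\tau_2$, these ratios are $O(\alpha/t)$ and $O(1/\sqrt t)$.*

*Proof.* **(a)** On separable games, the QRE at a common temperature $\tau$ is $x_i\propto e^{-A_{i1}/\tau}$, $y_j\propto e^{A_{1j}/\tau}$. Its Nash gap is at most $2\tau\ell$, and
$$d_H(P_A,P_{A'})\le4\|A-A'\|/\tau.\tag{5}$$
Take $\tau=\varepsilon/(2\ell)$. Lemma 2.1(a) bounds $\mathsf C_\alpha^{\rm sep}$. The function $\partial_E\log P_A$ has mean zero, so its $L^r$ norms are at most its oscillation. This bounds $\mathsf L_r^{\rm sep}$.

The lower bounds follow from Assouad's hypercube argument. Let $M=\lfloor\log_2n\rfloor\ge\ell/2$, and fix a surjection $\pi:[n]\to\{0,1\}^M$. For $\omega\in\{0,1\}^M$, set
$$A^\omega_{ij}=\frac{4\varepsilon}M\,\#\{a:\pi_a(i)\ne\omega_a\}.$$
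Let $p_a(\omega)$ be the probability under $x(A^\omega)$ that $\pi_a(i)\ne\omega_a$. The Nash gap condition says that the average of $p_a(\omega)$ over $a$ is at most $1/4$. So some $\omega,\omega'$ that differ only in a coordinate $a$ satisfy $p_a(\omega)+p_a(\omega')\le1/2$. For this pair,
$$\|x(A^\omega)-x(A^{\omega'})\|_1\ge1,\qquad\|A^\omega-A^{\omega'}\|\le8\varepsilon/\ell .$$
By (1), $D_\alpha\ge\min\{\alpha,1\}/2$ and $d_H\ge1/2$. For finite $r$, integrate $\|\partial_EP\|_1\le\|\partial_E\log P\|_{L^r(P)}$ along the segment joining the two games.

**(b)** The map $A\mapsto-A^\top$ exchanges the players, so assume $\tau_1\le\tau_2$. For $|c|\le1$, let
$$A^c=\frac12\begin{pmatrix}-c&c\\1-c&c-1\end{pmatrix}.$$
With $z=x_2$ and $w=y_1-y_2$, the QRE equations are
$$w=2\tau_1\log\frac{1-z}z,\qquad c=z-2\tau_2\operatorname{artanh}w .$$
Use them to define $c$ from $z=t$, and $c'$ from $z'=t^{1+2/\beta}$. Since $\tau_1\le\sqrt t$, both values of $w$ lie in $[0,1/2]$ for small $t$, and there $\operatorname{artanh}w\le2w$. Therefore
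$$|c|,\ |c'|,\ \|A^c-A^{c'}\|\ \le\ 8(1+2/\beta)\,t\log(1/t)\ \le\ 1.$$
On the other hand,
$$D_\alpha\ge\frac1\beta\log\big(z(z/z')^\beta\big)=\frac1\beta\log\frac1t,\qquad d_H\ge\log\frac z{z'}=\frac2\beta\log\frac1t .$$
Division gives both bounds. The comparison with separable games follows from (5) and Lemma 2.1(a). □

## 3 Hidden-Subset Games and Universal Amplification

The $2\times2$ example uses an action of very small probability, which another rule could protect. To defeat every rule, we build a game in which many unlikely actions together must carry half of the probability.

The game has the form of the query-release game of [10]. Comparing the mass on and off a hidden support is an idea used in [14]. A Riesz product over the columns lets us enforce a support of size up to order $\log n/\varepsilon^2$, which is what makes the logarithms sharp.

**Lemma 3.1 (Hidden-Subset Shock).** *Let an integer $1\le s\le n/2$ and a number $\gamma\in[8\varepsilon,1]$ satisfy*
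$$512\log(2n)\,e^{\gamma^2s}\le\gamma^2n.\tag{6}$$
*For every $\varepsilon$-rule there is a finitely supported random triple $(A,A',i)\in\mathcal G\times\mathcal G\times[n]$ such that $A'-A$ has identical rows and*
$$\|A-A'\|\le\delta_0:=\frac{8\varepsilon}{\gamma s},\qquad\mathbb E\,x_i(A)\ge\frac1{2s},\qquad\mathbb E\,x_i(A')\le\frac1n.\tag{7}$$

*Proof.* Let $B$ be uniform on $\{\pm1\}^{n\times n}$. Let $S$ be an independent uniform $s$-subset of $[n]$, and put $u_S=\mathbf 1_S/s$. Define
$$A=A^{B,S}:=\frac{4\varepsilon}\gamma\big(\mathbf 1u_S^\top B-B\big)\in\mathcal G .$$
Since $u_S^\top A=0$, we have $\min_i(Ay)_i\le0$ for every $y$. Thus $x=x(A)$ satisfies $A^\top x\le\varepsilon\mathbf 1$, that is,
$$\big(B^\top(u_S-x)\big)_j\le\gamma/4\qquad(j\in[n]).\tag{8}$$

Introduce the weights $w_j=\prod_{a\in S}(1+\gamma B_{aj})\ge0$. Given $S$, the vectors $w_jB_{\cdot j}$ are independent, and
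$$\mathbb Ew_j=1,\qquad\mathbb Ew_j^2=(1+\gamma^2)^s\le e^{\gamma^2s},\qquad\mathbb E[w_jB_{\cdot j}]=\gamma\mathbf 1_S .$$
Put $\xi=Bw/n-\gamma\mathbf 1_S$, and let $\varsigma_j$ be fresh independent uniform signs. We apply symmetrization, followed by the maximal inequality: the expected maximum of $2n$ Rademacher sums with coefficient norm $\|w\|_2$ is at most $\sqrt{2\log(2n)}\,\|w\|_2$ [1]. By (6),
$$\mathbb E\|\xi\|_\infty\le\frac2n\,\mathbb E\Big\|\sum_j\varsigma_jw_jB_{\cdot j}\Big\|_\infty\le2\sqrt{\frac{2\log(2n)\,e^{\gamma^2s}}n}\le\frac\gamma8 .$$

Multiply (8) by $w_j/n$ and sum over $j$. With $x(S)=\sum_{a\in S}x_a$, this gives
$$\gamma\big(1-x(S)\big)\le2\|\xi\|_\infty+\frac\gamma{4n}\sum_jw_j .$$
Taking expectations shows that $\mu:=\mathbb E\,x(S)\ge1/2$.

Now choose $i$ uniformly in $S$ and $i'$ uniformly outside $S$. Put $S'=(S\setminus\{i\})\cup\{i'\}$ and $A'=A^{B,S'}$. Every row of $A'-A$ equals $\frac{4\varepsilon}{\gamma s}(B_{i'\cdot}-B_{i\cdot})$, which gives the norm bound. Clearly $\mathbb E\,x_i(A)=\mu/s$.

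The pair $(B,S')$ has the same law as $(B,S)$. Given $(B,S')$, the index $i$ is uniform outside $S'$. Hence $\mathbb E\,x_i(A')=(1-\mu)/(n-s)\le1/n$. □

**Theorem 3.2 (Universal Amplification).** *The following bounds hold even when only separable shocks are allowed. Such shocks leave $\Delta_{\rm cr}$ unchanged.*

(a) ***Rényi Orders Above One.*** *For $1<\alpha\le\bar\alpha$, $\mathsf C_\alpha\gtrsim\Psi_\alpha$.*

(b) ***Hilbert Metric.*** *If $n\ge\varepsilon^{-3}$, then $\mathsf L_\infty\gtrsim k\ell$.*

(c) ***Norms Above Fisher–Rao.*** *With $N=\min\{n,\varepsilon^{-2}\}$, we have $\mathsf L_r\gtrsim\ell^{-1/2}\varepsilon^{-1}N^{1/2-1/r}$ for $2\le r\le\infty$.*

*Proof.* We first draw two consequences of (7). Put $G=\log(n/2s)$.

If a rule has Hilbert Lipschitz constant $L$, then $x_i(A)\le e^{L\delta_0}x_i(A')$. Taking expectations gives
$$L\ge G/\delta_0.\tag{9}$$

Suppose next that a rule has Rényi constant $C$ at order $\alpha>1$, and that $G\ge2$. Draw the triple, and then draw an action from either $x(A)$ or $x(A')$. The two joint laws have divergence at most $C\delta_0^2$. Apply data processing to the event that the action equals $i$. Its two probabilities are $a\ge1/(2s)$ and $a'\le1/n$, so
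$$e^{\beta C\delta_0^2}\ge a(a/a')^\beta+(1-a)^\alpha\ge1+a\big(e^{\beta G}-1-\beta\big)\ge1+\frac{e^{\beta G}-1}{4s}.\tag{10}$$
The last step uses $\beta\le\beta G/2\le(e^{\beta G}-1)/2$.

**(a)** If $n$ is bounded in terms of $\bar\alpha$, the claim follows from (4) and Theorem 2.2(a). So let $n$ be large, and set
$$b=\frac1{4\bar\alpha},\qquad m=\max\Big\{\ell,\ \min\Big\{\nu,\frac k{128}\Big\}\Big\},\qquad s=\lceil bm\rceil,\qquad\gamma=\sqrt{\frac{b\ell}s}.$$
We may assume $b\ell\ge1$, so that $bm\le s\le2bm$. Since $k\ge256\ell$, we have $\ell\le m\le k/128$. This gives $8\varepsilon\le\gamma\le1$. For large $n$, also
$$2s\le\max\{\ell,\nu\}\le n^{1-4b}.$$
The left side of (6) is $512\log(2n)n^b$, and the right side is at least $2b\ell n^{4b}$. So Lemma 3.1 applies, with
$$\delta_0^2=\frac{64}{bks},\qquad G\ge4b\ell\ge2.\tag{11}$$

We claim that $e^{\beta G}-1\ge(\nu-1)/(2e)$. If $\nu\ge\ell$, then $G\ge\log(n/\nu)=\ell/\alpha$, and so $e^{\beta G}\ge\nu$. If $\nu<\ell$, then $G\ge\ell-\log\ell\ge\ell/2$ and $\theta\log\ell\le(\log\ell)^2/\ell\le1$. In that case, $\beta\ge\theta$ and (2) give
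$$e^{\beta G}-1\ge\frac\ell2\,g_\theta(\ell-\log\ell)\ge\frac\ell{2e}\,g_\theta(\ell)=\frac{\nu-1}{2e}.$$

By the claim, (10) and concavity of the logarithm,
$$\beta C\delta_0^2\ge\log\Big(1+\frac{\nu-1}{8es}\Big)\ge\frac{F(s)}{8es}.$$
With (11), this yields $C\gtrsim kF(s)/\beta$. Since $s\ge\frac b{128}\min\{\nu,k\}$, we have $F(s)\gtrsim F(\min\{\nu,k\})$. Finally, $F(\nu)\ge F(k)\log2$ by (3). Hence $C\gtrsim kF(k)/\beta=\Psi_\alpha$.

**(b)** If $n$ is bounded, then so is $1/\varepsilon$, and Theorem 2.2(a) suffices. Otherwise use the parameters of (a) with $\alpha=\bar\alpha=4$. For large $n$, we have $\nu=n^{3/4}\ge\ell n^{2/3}\ge k$, so $s\gtrsim k$. Then (11) gives $\delta_0\lesssim1/k$ and $G\ge\ell/4$. Apply (9).

**(c)** Take
$$s=\Big\lfloor\min\Big\{\frac1{64\varepsilon^2},\ \frac n{1400\log(2n)}\Big\}\Big\rfloor .$$
If $s=0$, then $N$ is bounded and Theorem 2.2(a) suffices. Otherwise $s\gtrsim N/\ell$. Since $512e<1400$, Lemma 3.1 applies with $\gamma=s^{-1/2}$. Here $\delta_0=8\varepsilon/\sqrt s$ and $G\ge1$, so (9) settles $r=\infty$.

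Let $r<\infty$, and let a rule have $L^r$ constant $L$. The function $\partial_E\log x$ is a conditional expectation of $\partial_E\log P$. Therefore
$$|\partial_E(x_i^{1/r})|=\frac1r\,x_i^{1/r}|\partial_E\log x_i|\le\frac{L\|E\|}r .$$
Integrate from $A'$ to $A$, and apply Minkowski's inequality over the random triple. This gives $(2s)^{-1/r}\le n^{-1/r}+L\delta_0/r$. Since $r(1-e^{-G/r})\ge1/2$, we obtain $L\gtrsim s^{1/2-1/r}/\varepsilon$. □

## 4 Barrier Equilibria and Sampled Logit Play

**Definition 4.1 (Three Rules).** Put $\tau=\varepsilon/(4\ell)$. For $\lambda\ge0$, let
$$R(x)=\tau\sum_ix_i\log x_i-\lambda\sum_i\log x_i .$$
This function is strictly convex and steep at the boundary of the simplex. Hence $x^\top Ay+R(x)-R(y)$ has a unique saddle point, which is interior and is characterized by
$$Ay+\nabla R(x)\in\mathbb R\mathbf 1,\qquad-A^\top x+\nabla R(y)\in\mathbb R\mathbf 1.\tag{12}$$
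The *QRE rule* selects this point with $\lambda=0$. The *barrier rule* selects it with $\lambda=\varepsilon/(4n)$. Both are smooth in $A$, because the linearization of (12) on the tangent space is positive definite plus skew-symmetric.

For the *sampled rule*, put $\eta=\varepsilon/2$ and $T=\lceil8k\rceil$. In rounds $t=1,\dots,T$, draw $i_t\sim x^t$ and $j_t\sim y^t$, independently given the past, where
$$x_i^t\propto\exp\Big(-\eta\sum_{t'<t}A_{ij_{t'}}\Big),\qquad y_j^t\propto\exp\Big(\eta\sum_{t'<t}A_{i_{t'}j}\Big).$$
The rule returns the deterministic pair $x(A)=\frac1T\sum_t\mathbb Ex^t$ and $y(A)=\frac1T\sum_t\mathbb Ey^t$.

Adding a weak logarithmic barrier to entropy for multiplicative stability is a device from bandit learning [2]. The sampled dynamics are those of Grigoriadis and Khachiyan [9]. Part (c) below is the known composition argument of [8, 10], written for Rényi divergence.

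**Theorem 4.2 (Stability of Three Rules).** *All three rules are $\varepsilon$-rules. Let $A,A'\in\mathcal G$ and $\delta=\|A-A'\|$.*

(a) ***Finite-Shock Bounds.*** *The QRE rule and the barrier rule satisfy*
$$J(P_A,P_{A'})\le32k\ell\,\delta^2,\qquad d_H(P_A,P_{A'})\le128k\ell\,\delta.\tag{13}$$
*The barrier rule also satisfies $d_H(P_A,P_{A'})\le4\sqrt{32nk}\,\delta$.*

(b) ***Barrier Rule.*** *If $1<\alpha\le\bar\alpha$ and $\nu\le k^2$, the barrier rule satisfies $D_\alpha(P_A\|P_{A'})\lesssim\Psi_\alpha\delta^2$.*

(c) ***Sampled Rule.*** *For every $\alpha>1$, the sampled rule satisfies $D_\alpha(P_A\|P_{A'})\le365\,\alpha k^2\ell\,\delta^2$.*

*Proof.* **(a)** Let $H$ denote Shannon entropy. By (12),
$$x^\top Ay-(Ay)_i=\tau\log x_i-\frac\lambda{x_i}+\tau H(x)+\lambda n\le\tau\ell+\lambda n\le\frac\varepsilon2 .$$
The column player has the same bound, so the Nash gap is at most $\varepsilon$.

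Let $(x,y)$ and $(x',y')$ be the pairs selected at $A$ and $A'$. Put $\rho_i=x_i/x_i'$ and
$$Q(x,x'):=\langle\nabla R(x)-\nabla R(x'),x-x'\rangle=\tau J(x,x')+\lambda\sum_i(\rho_i+\rho_i^{-1}-2).$$
Write $E=A'-A$ and $\sigma=\|x-x'\|_1+\|y-y'\|_1$. By (12),
$$Q(x,x')+Q(y,y')=x^\top Ey'-x'^\top Ey=(x-x')^\top Ey'+x'^\top E(y'-y)\le\delta\sigma .$$
This is the finite-shock form of the skew cancellation in [6]. By (1), the left side is at least $\tau\sigma^2/2$. Hence
$$\sigma\le2\delta/\tau,\qquad Q(x,x')+Q(y,y')\le2\delta^2/\tau.\tag{14}$$
Since $\tau^{-2}=16k\ell$, the first bound in (13) follows.

The $i$th entry of $\nabla R(x)-\nabla R(x')$ is $\tau\log\rho_i$ plus a term that is zero or has the same sign. Also $\min_i\rho_i\le1\le\max_i\rho_i$. Thus (12) gives
$$\tau\,d_H(x,x')\le\operatorname{osc}(A'y'-Ay)\le2\delta+2\|y-y'\|_1 .$$
Adding the column player's inequality yields $d_H(P_A,P_{A'})\le(4\delta+2\sigma)/\tau\le8\delta/\tau^2$. This is the second bound in (13).

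For the barrier rule, (14) also gives
$$\rho_i+\rho_i^{-1}-2\le\frac{2\delta^2}{\tau\lambda}=32nk\delta^2,\tag{15}$$
and likewise for the column player. The last claim follows from $(\log\rho)^2\le\rho+\rho^{-1}-2$.

**(b)** Put $z=k\delta^2$ and $D=D_\alpha(x\|x')$. By additivity and symmetry between the players, it suffices to prove
$$\beta D\lesssim zF(k).\tag{16}$$
Let $q=\max\{1,\nu z\}$. By (15),
$$|\log\rho_i|\le\log(2+32nz)\le\log\frac{34qn}\nu=\frac\ell\alpha+\log(34q).$$
We have $J(x,x')\le32\ell z$ and $g_\beta(\ell/\alpha)=\alpha(\nu-1)/\ell$. Lemma 2.1(b) and (2) therefore give $e^{\beta D}\le1+Kz(\nu-1)q^\beta$, where $K=32\bar\alpha^2\,34^{\bar\alpha}$. Consequently,
$$\beta D\le\log\big(1+Kz(\nu-1)\big)+\beta\log(1+\nu z).\tag{17}$$

Suppose first that $\nu\le k$. Since $\beta\le\alpha(\nu-1)/\ell$, we have $\beta\nu=\beta(\nu-1)+\beta\lesssim\nu-1$. So (17) gives $\beta D\lesssim z(\nu-1)$, and (3) yields (16).

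Suppose now that $k<\nu\le k^2$. Then $F(k)\asymp k\log(1+\nu/k)\gtrsim k$. There are two cases.

- If $k\delta\le1/(256\alpha)$, then (13) gives $|\log\rho_i|\le\ell/(2\alpha)$. Moreover $g_\beta(\ell/2\alpha)=2\alpha(\sqrt\nu-1)/\ell\le2\alpha k/\ell$. Lemma 2.1(b) gives $\beta D\le64\alpha^2kz$, which implies (16).
- Otherwise $kz=(k\delta)^2\gtrsim1$. By (17) and concavity of the logarithm,
$$\beta D\lesssim\log(1+\nu z)\le\max\{1,kz\}\log(1+\nu/k)\lesssim zF(k).$$

**(c)** Exponential weights with losses in $[-1,1]$ has regret at most $\ell/\eta+\eta T/2$ on every loss sequence [3, Theorem 2.2]. Apply this to both players and take expectations. The terms $\sum_t\mathbb E[(x^t)^\top Ay^t]$ cancel, leaving
$$\mathrm{NashGap}\le\frac{2\ell}{\eta T}+\eta\le\varepsilon .$$

Fix a history. The laws of either player's next draw under $A$ and $A'$ are at Hilbert distance at most $2\eta T\delta=\varepsilon T\delta$. By Lemma 2.1(a), their divergence is at most $\alpha(\varepsilon T\delta)^2/8$.

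In the sum defining $e^{\beta D_\alpha}$ for the two full histories, sum out the $2T$ draws from last to first. This bounds the divergence of the histories by $\alpha\varepsilon^2T^3\delta^2/4$. The strategy $x(A)$ is the law of $i_t$ at an independent uniform time $t$, and similarly for $y(A)$. Data processing, additivity and $T\le9k$ give the claim. □

## 5 The Sharp Shock-Amplification Law

**Theorem 5.1 (Sharp Shock-Amplification Law).** *Let $n\ge2$ and $0<\varepsilon\le1/16$.*

(a) ***Bounded Amplification up to Order One.*** *For $0<\alpha\le1$,*
$$\mathsf C_\alpha\asymp\mathsf C_\alpha^{\rm sep}\asymp\frac{\alpha\log^2n}{\varepsilon^2},$$
*and the QRE rule attains this order.*

(b) ***Amplification Above Order One.*** *Uniformly for $1<\alpha\le\bar\alpha$,*
$$\mathsf C_\alpha\asymp\frac{k^2}{\alpha-1}\log\Big(1+\frac{n^{1-1/\alpha}-1}k\Big).$$

(c) ***Hilbert Squaring and the $L^r$ Scale.*** *If $n\ge\varepsilon^{-3}$, then*
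$$\mathsf L_\infty\asymp\frac{\log^2n}{\varepsilon^2}\asymp(\mathsf L_\infty^{\rm sep})^2,$$
*and the QRE rule attains this order. Without that restriction on $n$, for all $2\le r\le\infty$,*
$$\ell^{-1/2}\ \lesssim\ \frac{\mathsf L_r}{\varepsilon^{-1}\min\{n,\varepsilon^{-2}\}^{1/2-1/r}}\ \lesssim\ \ell^2.\tag{18}$$

(d) ***Suboptimality of the QRE.*** *Fix $\alpha>1$, let $n$ be even, and let $\varepsilon/\ell$ be small enough in terms of $\alpha$. Suppose the uniform-prior QRE at game-independent temperatures $\tau_1,\tau_2$ is an $\varepsilon$-rule. Then*
$$\sup_{A\ne A'}\frac{D_\alpha(P_A\|P_{A'})}{\|A-A'\|^2}\gtrsim_\alpha\frac{\ell^4}{\varepsilon^4\log(\ell/\varepsilon)} .$$
*This exceeds $\mathsf C_\alpha$ by an unbounded factor, both as $n\to\infty$ with $\varepsilon$ fixed and as $\varepsilon\to0$ with $n$ fixed.*

*Proof.* **(a)** We have $D_\alpha\le2\alpha J$ for $0<\alpha\le1$. This follows from monotonicity when $\alpha\ge1/2$, and from the identity in (1) when $\alpha<1/2$. Combine (13) with Theorem 2.2(a).

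**(b)** The lower bound is Theorem 3.2(a). For $\nu\le k^2$, the upper bound is Theorem 4.2(b). For $\nu>k^2$, we have $F(k)\ge k\log(\nu/k)\ge k\theta\ell/2$. Hence $\Psi_\alpha\ge k^2\ell/(2\alpha)$, and Theorem 4.2(c) gives the upper bound.

**(c)** The first claim follows from Theorem 3.2(b), (13) and Theorem 2.2(a). The lower bound in (18) is Theorem 3.2(c).

For the upper bound, use the barrier rule. By Theorem 4.2(a), its Hilbert constant is $\lesssim\min\{k\ell,\sqrt{nk}\}\lesssim\ell^2\sqrt N/\varepsilon$. Letting the shock tend to zero in the same theorem gives, for $\|E\|\le1$,
$$\|\partial_E\log P\|_{L^2(P)}\lesssim\ell/\varepsilon,\qquad\|\partial_E\log P\|_\infty\lesssim\ell^2\sqrt N/\varepsilon .$$
Now use $\|f\|_r\le\|f\|_2^{2/r}\|f\|_\infty^{1-2/r}$.

**(d)** Consider the game whose first row is $0$ and whose other entries equal $h=\min\{1,\tau_1\ell\}$. Its QRE has $(1-x_1)/x_1\ge(n-1)/n\ge1/2$, so its Nash gap is at least $h/3$. This forces $\tau_1\le3\varepsilon/\ell$. By symmetry, $\tau_2\le3\varepsilon/\ell$.

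Take the games of Theorem 2.2(b) and replace each action by $n/2$ copies. The QRE splits its mass equally among copies, so divergences are unchanged. Since $t\le9\varepsilon^2/\ell^2$ and $t^2\log(1/t)$ increases for small $t$, the stated bound follows. The comparison with $\mathsf C_\alpha$ follows from (b) and (4). □

## 6 Benchmark Table

Table 1 lists the main regimes of Theorems 2.2 and 5.1.

**Table 1:** Optimal sensitivities up to constant factors, with $k=\log n/\varepsilon^2$. In the middle two rows, $\alpha>1$ is fixed and the constants may depend on it.

| Quantity | Range | Separable games | All games | Attained by |
|---|---|---|---|---|
| $\mathsf C_\alpha$ | $0<\alpha\le1$ | $\alpha\log^2n/\varepsilon^2$ | $\alpha\log^2n/\varepsilon^2$ | QRE rule |
| $\mathsf C_\alpha$ | $n^{1-1/\alpha}\le k$ | $\log^2n/\varepsilon^2$ | $n^{1-1/\alpha}\log n/\varepsilon^2$ | Barrier rule |
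| $\mathsf C_\alpha$ | $n^{1-1/\alpha}\ge k^2$ | $\log^2n/\varepsilon^2$ | $\log^3n/\varepsilon^4$ | Sampled rule |
| $\mathsf L_\infty$ | $n\ge\varepsilon^{-3}$ | $\log n/\varepsilon$ | $\log^2n/\varepsilon^2$ | QRE rule |

The constants in Theorem 5.1(b) are uniform as $\alpha\downarrow1$, so the theorem also describes the onset of amplification. Write $1-1/\alpha=a/\log n$, with $\alpha\le\bar\alpha$ and $0<a\le\log k$. Then (3) gives
$$\frac{\mathsf C_\alpha}{\mathsf C_\alpha^{\rm sep}}\asymp\frac{e^a-1}a .$$
Amplification therefore sets in on the scale $\alpha-1\asymp1/\log n$.

## 7 Discussion and Open Directions

As a worst-case statement up to constants, shock dampening extends from the Fisher–Rao norm to finite shocks in every Rényi order at most one. No change of regularizer, prior or selection rule extends it to a fixed higher order, to Hilbert's metric, or to an $L^r$ norm with fixed $r>2$. In the third row of Table 1, the divergence of a single optimally chosen play already has the order of our bound for the whole $T$-round history of sampled play.

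Two questions remain open.

1. **Logarithms in the $L^r$ scale.** The bounds (18) are sharp only up to powers of $\log n$. In particular, for $n\le\varepsilon^{-2}$ our results place $\varepsilon\mathsf L_\infty$ between constant multiples of $\sqrt{n/\log n}$ and $\sqrt{n\log n}$. Is the true order $\sqrt n$?
2. **Unequal numbers of actions.** We treated square games only. For $m\times n$ games with $\log m$ and $\log n$ of different orders, the roles of the two dimensions in $\Psi_\alpha$ remain to be separated.
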